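# Paying for Parity in Links: Rigidity and Repair of HITS on Homophilic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many links it takes to remove the bias of HITS against a minority. We work in the Biased Preferential Attachment Model with $N\to\infty$ nodes, fixed outdegree $d\ge2$, minority ratio $0<r<1/2$ and homophily parameter $0<\rho<1$, where Stoica, Litvak and Chaintreau derived this bias under a mean-field approximation. We find that scores and ranks behave in opposite ways. With high probability, inserting $o(N)$ links can hand the minority almost all of the authority score. Yet no $o(N)$ insertions and deletions change a top-$m$ set by more than $o(N)$ members, as long as its scores are positive before and after. Statistical parity in a positively scored top fraction $x$ takes linearly many edits.

For rankings sampled in proportion to authority, we determine the number of insertions needed up to constant factors, for every small fixed $x$ and all parameters outside one critical case. It is of order $Nx/\log(1/x)$ under weak homophily, and of order $Nx^\gamma$, with an explicit $\gamma\in(1,2)$, under strong homophily.

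## 1 Introduction

Link analysis decides which pages, papers and people get seen. When nodes prefer to link within their own group, a minority can become scarce at the top of a ranking. Avin et al. [2] proved this for the degree ranking in the Biased Preferential Attachment Model (BPAM). Stoica, Litvak and Chaintreau [1] then turned to HITS [3]. Through a mean-field computation and experiments, they found that HITS discounts minority nodes beyond what their degrees explain, and that the discount deepens with homophily. The remedies they examined change the algorithm.

A platform could instead keep the algorithm and change the network. This looks promising for HITS, which is known to be unstable: a few links can move its eigenvector, and a small dense community can capture it [8, 9]. One might therefore expect its bias to be fragile. We ask: *how many links must change before HITS gives the minority its proportional share of the top ranks?*

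The answer shows how far a bias theorem for HITS can be strengthened. Underrepresentation in a fixed top fraction survives every sublinear intervention that keeps those scores positive, even one designed with full knowledge of the network. It ends at a linear budget, which can be much smaller than the number of positions at stake.

**Our contributions.** All results concern the BPAM with fixed $d\ge2$, $0<r<1/2$ and $0<\rho<1$, as $N\to\infty$.

- We prove that the HITS ranking is rigid. After any $\delta N$ link edits, each top-$m$ set changes by at most $\varepsilon N$ nodes, where $\varepsilon\to0$ with $\delta$, provided its scores are positive in both graphs. Parity at a linear rank needs $\Omega(N)$ edits, although $o(N)$ edits can give the minority nearly all of the score. (Section 3)
- For the ranking sampled in proportion to authority, we give matching lower bounds and constructions for the number of insertions that achieve parity in a small top fraction. (Section 4)
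- We show that this number has a phase transition, governed by whether the co-citation probability $q_{RR}$ of [1] exceeds $r$. Strong homophily makes the repair polynomially cheaper. (Section 4)

## 2 Background and Related work

### 2.1 Background and modeling choices

**HITS.** For a directed graph with adjacency matrix $A$, the co-citation matrix is $M=A^TA$. A *HITS vector* is a nonnegative principal eigenvector of $M$, and its entries are the authority scores.

**Edits and parity.** An *edit* inserts or deletes one link. Inserted links may involve new nodes, but only the $N$ original nodes are ranked. We write $\mathrm{Top}_m(a)$ for the $m$ nodes with the largest scores under $a$, with ties broken arbitrarily.

A rank $m$ is *admissible* for $a$ if at least $m$ nodes have positive scores. We consider only admissible ranks, since HITS does not order nodes of score zero. *Parity* at rank $m$ means that at least $rm$ of the top $m$ nodes belong to the minority.

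### 2.2 Related work in fairness and stability of ranking

**Fairness in link analysis.** The closest work is [1], which analyzes the unedited network. In multi-type preferential attachment, PageRank has a color-independent tail exponent on directed graphs [4] and can have color-dependent exponents on undirected graphs [5]. Tsioutsiouliklis et al. [6] recommend links that raise a group's total PageRank. Qin, Wong and Oettershagen [7] study the computational problem of editing a graph to make its top-$k$ Katz set fair. We know of no earlier bound on the number of edits needed for fairness of HITS in the BPAM.

**Stability of link analysis.** HITS is not rank-stable in the worst case [10]. Its scores are stable when the eigengap is large [8], and on a class of random graphs under further assumptions [11]. Shen and Kolaczyk [12] give conditions under which the top node by eigenvector centrality survives random noise in preferential attachment. Our edits are adversarial and may change the eigenvector completely, so eigenvector perturbation bounds do not apply.

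**Methods.** We use the Pólya urn representation of Berger et al. [13], and a nonlinear operator of the kind studied by Bollobás, Janson and Riordan [14]. Our short descriptions of adversarial choices are in the spirit of Kleitman and Winston [15]. The contraction argument follows the theory of concave operators [16]. The intuition about hubs comes from distances in graphs with infinite-variance degrees [17].

## 3 A theory of rigidity in HITS

### 3.1 Model description and preliminaries

**The Biased Preferential Attachment Model.** Fix $d\ge2$, $r\in(0,1/2)$ and $\rho\in(0,1)$. Start with a red node 1 and a blue node 2, each sending $d$ links to the other. Each node $t\ge3$ then arrives as follows.

- It is red ($R$) with probability $r_R=r$ and blue ($B$) with probability $r_B=1-r$.
- It sends $d$ links, one after another. Each picks a node $v<t$ with probability proportional to the current total degree of $v$, multiplied by $\rho$ if the colors of $t$ and $v$ differ.

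Repeated links are kept. Let $G_N$ be the graph on $N$ nodes and $M$ its co-citation matrix. Following [1, 2], put

$$p^{out}_{RR}=\frac{\alpha}{\alpha+\rho(1-\alpha)},\qquad p^{out}_{BR}=\frac{\rho\alpha}{\rho\alpha+1-\alpha},\qquad p^{out}_{DB}=1-p^{out}_{DR},$$

where $\alpha$ solves

$$2\alpha=r+\sum_D r_Dp^{out}_{DR}.\tag{1}$$

By [2], this equation has a unique root in $[0,1]$, and $\alpha<r$. With $\alpha_R=\alpha$ and $\alpha_B=1-\alpha$, define

$$K_C=1-\frac{r_C}{2\alpha_C},\qquad p^{in}_{CD}=\frac{r_Dp^{out}_{DC}}{2\alpha_CK_C},\qquad q_{CC'}=\sum_Dp^{in}_{CD}p^{out}_{DC'}.$$

Then $0<K_R<1/2<K_B<1$. The number $q_{CC'}$ is the limiting probability that a backward step from color $C$, followed by a forward step along another link, ends in color $C'$.

Constants in $\lesssim$ and $\asymp$ depend only on $d,r,\rho$. We write "whp" for "with probability tending to one as $N\to\infty$".

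### 3.2 Bias in HITS under adversarial edits

Call a vector $a\ge0$ a *$\delta$-authority vector* if, for some $\lambda\ge1/\delta$, the equation $(Ma)(v)=\lambda a(v)$ holds at all but $\delta N$ nodes. The remaining scores are unconstrained.

**Theorem 3.1.** *There is $c=c(d,r,\rho)>0$ such that for every $\varepsilon>0$ there is $\delta>0$ for which the following holds whp. For all $\delta$-authority vectors $a,a'$ and every rank $m$ admissible for both:*

1. *$|\mathrm{Top}_m(a)\,\triangle\,\mathrm{Top}_m(a')|\le\varepsilon N$;*
2. *$\mathrm{Top}_m(a)$ contains at most $(r-c)m+\varepsilon N$ red nodes.*

The next proposition connects the theorem to edits, and shows that it has no analogue for scores.

**Proposition 3.2.** *Each of the following holds whp.*

1. *The HITS vector of $G_N$ has at least $x_*N$ positive entries, for a constant $x_*>0$.*
2. *Some $o(N)$ insertions keep these entries positive and give the red nodes a $1-o(1)$ fraction of the total authority.*
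3. *Given $\delta>0$, every HITS vector of every graph within $\delta'N$ edits of $G_N$ is a $\delta$-authority vector, for a suitable constant $\delta'>0$.*

For fixed $x>0$, parity at an admissible rank $\lfloor xN\rfloor$ therefore requires $\Omega(N)$ edits.

To prove the theorem, we describe the limit of a set of nodes. Node $v$ has a *type* $\xi_v=(C_v,v/N,g_v)$, consisting of its color, its arrival time and a $\mathrm{Gamma}(d,1)$ weight constructed in Appendix A.1. Let $\mu$ be the law of $\xi=(C,y,g)$ with independent coordinates: color $C$ with probability $r_C$, time $y$ uniform on $(0,1]$, and $g\sim\mathrm{Gamma}(d,1)$. A citing node is described by its color and time $\tau=(D,s)$, with the corresponding law $\nu$. Set

$$\kappa(\tau,\xi)=p^{out}_{DC}\,\frac{(1-K_C)\,g}{r_C\,d}\;y^{-K_C}s^{K_C-1}\,\mathbf 1\{y<s\}.$$

This is the density, with respect to $\mu$, of the target of a link from $\tau$. For functions $\phi(\xi)$ and $\pi(\tau)$ with values in $[0,1]$, define

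$$P\phi=\int\kappa\,\phi\,d\mu,\qquad H\pi=d\int\kappa\,\big[1-(1-\pi)^{d-1}\big]\,d\nu,\qquad \mathcal T\phi=1-e^{-HP\phi}.$$

If a set contains each node independently with probability $\phi$, then $\mathcal T\phi$ is the limiting probability of being co-cited with that set.

A sequence of functions $u_N:[N]\to[0,1]$ has *profile* $\phi$ if $N^{-1}\sum_vu_N(v)F(\xi_v)\to\int\phi F\,d\mu$ for all bounded continuous $F$.

A *$(\sigma,\lambda)$-cascade* is a sequence of nonnegative vectors $a_0,a_1,\dots$ such that $a_{j+1}\le a_j/\lambda$ everywhere, and $a_j=Ma_{j+1}$ for all $j$ outside one exceptional set of at most $\sigma N$ nodes. A $\delta$-authority vector gives the cascade $a_j=a/\lambda^j$.

**Proposition 3.3.** *There are events $\mathcal E_N$, of probability tending to one, with the following property. Fix $\sigma\in(0,1/2]$. Along any sequence $N\to\infty$, choose outcomes in $\mathcal E_N$ and $(\sigma,\lambda_N)$-cascades with $\lambda_N\to\infty$. Then along a subsequence each $1-e^{-a_j}$ has a profile $\phi_j$, and*

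$$\int\big[f\phi_j-(e^f-1)\,\mathcal T\phi_{j+1}\big]\,d\mu\;\lesssim\;\sigma\log(1/\sigma)\tag{2}$$

*for all $j\ge0$ and all measurable $f$ with $|f|\le\log(1/\sigma)$.*

Call $(\phi_j)_{j\ge0}$ an *orbit* if $\phi_j=\mathcal T\phi_{j+1}$ for every $j$. We write $\int_C$ for the $\mu$-integral over types of color $C$.

**Proposition 3.4.** *Let $(\phi_j)$ and $(\phi'_j)$ be orbits.*

1. *Either $\phi'_j\le\phi_j$ for all $j$, or $\phi_j\le\phi'_j$ for all $j$.*
2. *If $\phi'_j\le2\phi_j$ for all $j$, then $\phi'_j\le\phi_j$ for all $j$.*
3. *$\int_R\phi_0\le(r-c)\int\phi_0$, where $c=c(d,r,\rho)>0$.*

The three propositions are proved in the Appendix.

*Proof of Theorem 3.1.* Suppose that no $\delta$ works for some $\varepsilon$. Then there is a sequence of outcomes in $\mathcal E_N$ carrying counterexamples $a,a',m$ with $\delta\to0$. Scale both vectors so that their $m$-th largest entry is 1.

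Consider the cascades $a/\lambda^j$ and $a'/\lambda'^j$. Their sum is also a cascade. Along a subsequence, the three have profiles $\phi_j,\phi'_j,\phi''_j$. Inequality (2) holds for arbitrarily small $\sigma$, so its left side is at most zero for every bounded $f$. Replacing $f$ by $tf$ and letting $t\to0$ from both sides shows that all three sequences are orbits.

By Proposition 3.4(1) and symmetry, assume $\phi'_j\le\phi_j$. Then $\phi_j\le\phi''_j\le\phi_j+\phi'_j\le2\phi_j$, so $\phi''_j=\phi_j$ by Proposition 3.4(2). For $j=0$ this says

$$\sum_ve^{-a(v)}\big(1-e^{-a'(v)}\big)=o(N).\tag{3}$$

A node of $\mathrm{Top}_m(a')\setminus\mathrm{Top}_m(a)$ has $a'(v)\ge1\ge a(v)$, so it contributes at least a constant to (3). The two sets have equal size, and hence differ in $o(N)$ nodes.

Equation (3) also holds with $a'=a$. The indicator of $\mathrm{Top}_m(a)$ differs from $1-e^{-a}$ by at most $3e^{-a}(1-e^{-a})$, so it has profile $\phi_0$. By Proposition 3.4(3), the set contains at most $(r-c)m+o(N)$ red nodes. The same applies to $a'$. This contradicts the choice of the counterexamples. ∎

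**Intuition:** When $\lambda$ is large, scores drop by a large factor at each co-citation step away from their source. A top set is then essentially a large neighborhood of a small set, and the edits only choose that small set. Since $K_B>1/2$, a growing neighborhood soon contains nearly all blue hubs above some degree. Its later growth passes through those hubs, wherever it started.

## 4 Link insertion: how cheap is fairness?

We now determine how the budget depends on the top fraction $x$. The *sampled ranking* draws nodes without replacement, with probabilities proportional to their authority. This is the Plackett–Luce policy used in fair learning-to-rank [18]. Under it, a designer gains nothing from negligible score differences.

Let $m=\lfloor xN\rfloor$. Define $\mathsf B_N(x)$ as the least number of insertions after which $m$ is admissible for a HITS vector, and the first $m$ draws from that vector contain at least $rm$ red nodes in expectation.

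**Theorem 4.1.** *Suppose that $q_{RR}\ne r$, and put*

$$\Phi(x)=\begin{cases}x/\log(1/x)&\text{if }q_{RR}<r\quad\text{(weak homophily)},\\[2pt] x^{1/(1-K_R)}&\text{if }q_{RR}>r\quad\text{(strong homophily)}.\end{cases}$$

*There are $c_1,c_2,x_0>0$, depending only on $d,r,\rho$, such that for each fixed $x\in(0,x_0)$, whp*

$$c_1\Phi(x)N\le\mathsf B_N(x)\le c_2\Phi(x)N.$$

*The insertions giving the upper bound also achieve parity at rank $m$ when nodes are sorted by score.*

The proof is in Appendix A.5. The exponent $1/(1-K_R)$ equals $2\alpha/r$ and lies in $(1,2)$. For $r=\rho=0.3$, one of the settings simulated in [1], we have $q_{RR}\approx0.42$ and an exponent of about $1.78$.

**Both regimes occur for every $r$.** Put $\bar p=2\alpha-r<r$ and $\Sigma=r(1-r)(p^{out}_{RR}-p^{out}_{BR})^2$. The definitions give

$$q_{RR}=\bar p+\Sigma/\bar p,\qquad q_{BR}=\bar p-\Sigma/(1-\bar p)<r.\tag{4}$$

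As $\rho\to0$, we have $p^{out}_{RR}\to1$ and $p^{out}_{BR}\to0$, so $q_{RR}\to1$. As $\rho\to1$, both $p^{out}_{RR}-\alpha$ and $\alpha-p^{out}_{BR}$ are asymptotic to $(1-\rho)r(1-r)$. Hence $r-\bar p=2(\alpha-\bar p)\sim2(1-\rho)r(1-r)(1-2r)$, while $\Sigma=O((1-\rho)^2)$. Thus $q_{RR}<r$ for $\rho$ near 1.

**Intuition:** A promoted node lifts the nodes co-cited with it. Promoting the oldest $\sigma N$ red nodes lifts about $\sigma^{1-K_R}N$ others, a fraction $q_{RR}$ of them red. If $q_{RR}>r$, this achieves parity cheaply. If $q_{RR}<r$, even red hubs lift too many blue nodes. The designer must then find nodes with unusually red neighborhoods, and these are plentiful only up to degree of order $\log(1/x)$.

## 5 Conclusions and Future Directions

In the BPAM, HITS scores are easy to manipulate, while linear-sized top sets are hard to move. An intervention judged by a group's total authority can therefore appear successful while leaving its representation almost unchanged.

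Our results are asymptotic. The constant $\delta$ in Theorem 3.1 comes from compactness, and the theorem says nothing about the first $o(N)$ positions. The sharp lower bounds of Theorem 4.1 are proved for insertions and the sampled ranking. For the sorted ranking we prove a budget of order $N$ for each small $x$, but not its exact dependence on $x$. That dependence, the critical case $q_{RR}=r$, and rigidity for subspace HITS remain open here.

## References

[1] A.-A. Stoica, N. Litvak, A. Chaintreau. Fairness rising from the ranks: HITS and PageRank on homophilic networks. arXiv:2402.13787, 2024.

[2] C. Avin, B. Keller, Z. Lotker, C. Mathieu, D. Peleg, Y.-A. Pignolet. Homophily and the glass ceiling effect in social networks. *ITCS*, 2015.

[3] J. Kleinberg. Authoritative sources in a hyperlinked environment. *J. ACM* 46, 1999.

[4] N. Antunes, S. Banerjee, S. Bhamidi, V. Pipiras. Attribute network models, stochastic approximation, and network sampling and ranking algorithms. arXiv:2304.08565, 2023.

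[5] C. Borgs, F. Henning, R. van der Hofstad, N. Litvak. Power-law hypothesis and (un)fairness of PageRank on undirected multi-type PAMs. arXiv:2606.19583, 2026.

[6] S. Tsioutsiouliklis, E. Pitoura, K. Semertzidis, P. Tsaparas. Link recommendations for PageRank fairness. *The Web Conference*, 2022.

[7] I. Qin, P. Wong, L. Oettershagen. Fair top-k Katz centrality via graph design. arXiv:2609.03899, 2026.

[8] A. Ng, A. Zheng, M. Jordan. Stable algorithms for link analysis. *SIGIR*, 2001.

[9] R. Lempel, S. Moran. The stochastic approach for link-structure analysis (SALSA) and the TKC effect. *Computer Networks* 33, 2000.

[10] R. Lempel, S. Moran. Rank-stability and rank-similarity of link-based web ranking algorithms in authority-connected graphs. *Information Retrieval* 8, 2005.

[11] D. Donato, S. Leonardi, P. Tsaparas. Stability and similarity of link analysis ranking algorithms. *Internet Math.* 3, 2006.

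[12] H. Shen, E. Kolaczyk. Consistent identification of top-K nodes in noisy networks. arXiv:2605.24734, 2026.

[13] N. Berger, C. Borgs, J. Chayes, A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* 42, 2014.

[14] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31, 2007.

[15] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[16] M. Krasnoselskii. *Positive Solutions of Operator Equations.* Noordhoff, 1964.

[17] R. van der Hofstad, G. Hooghiemstra, D. Znamenski. Distances in random graphs with finite mean and infinite variance degrees. *Electron. J. Probab.* 12, 2007.

[18] A. Singh, T. Joachims. Policy learning for fairness in ranking. *NeurIPS*, 2019.

[19] R. Pemantle. A survey of random processes with reinforcement. *Probab. Surveys* 4, 2007.

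[20] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

## Appendix

### A.1 Asymptotic co-citation structure in BPAM

The matrix $M$ depends only on the multiset of the $N$ lists of targets. We approximate this multiset by a Poisson process.

**Lemma A.1.** *One can couple $G_N$ with i.i.d. $\mathrm{Gamma}(d,1)$ weights $g_v$, independent of the colors, and with variables $\omega_e$ indexed by ordered $d$-tuples of distinct nodes, as follows. Given the types, the $\omega_e$ are independent Poisson variables with means*

$$p_e=N^{1-d}\int\prod_{v\in e}\kappa(\tau,\xi_v)\,d\nu(\tau).$$

*Whp, the multiset with $\omega_e$ copies of each $e$ differs from the multiset of target lists in $o(N)$ members.*

*Proof.* The red share $\alpha_t$ of the total degree has increments $t^{-1}(F(\alpha_{t-1})+\eta_t+O(1/t))$. Here the $\eta_t$ are bounded martingale differences, and $2F$ is the right side of (1) minus the left. For continuous $F$, such a process converges almost surely to the zero set of $F$ [19, Section 2.4]. So $\alpha_t\to\alpha$. By the martingale strong law, nodes of color $D$ with target colors $(C_1,\dots,C_d)$ have limiting frequency $r_D\prod_ip^{out}_{DC_i}$.

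Condition on the colors of all nodes and all targets. These evolve autonomously, so within each color the targets are still chosen in proportion to degree. For $v\ge3$ of color $C$, let $T_v$ be the total degree of the earlier nodes of color $C$ once $v$ has placed its links. Among later links to nodes $u\le v$ of color $C$, the choice between $v$ and the rest is a Pólya urn started from $(d,T_v)$.

As in [13], we represent these urns by independent variables $\psi_v\sim\mathrm{Beta}(d,T_v)$, with $\psi_1=\psi_2=1$. Given them, all links are independent. A link from $t$ to color $C$ ends at a node $v<t$ of that color with probability

$$\psi_v\prod_{v<u<t,\ C_u=C}(1-\psi_u).\tag{5}$$

Write $\psi_v=g_v/(g_v+g'_v)$ with independent Gamma variables of shapes $d$ and $T_v$. Almost surely $g_v=O(\log v)$ and $g'_v\sim T_v\sim2d\alpha_Cv$, so $\psi_v\sim(1-K_C)g_v/(r_Cdv)$. By the strong law and summation by parts, (5) equals

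$$(1+o(1))\,\frac{(1-K_C)g_v}{r_Cd}\,v^{-K_C}t^{K_C-1},$$

uniformly for $\varepsilon N\le v<t\le N$. These main terms sum to $1+o(1)$ over all $v<t$ of color $C$, and the nodes $v<\varepsilon N$ contribute $O((\varepsilon N/t)^{1-K_C})$. Hence they approximate the law of the link in $\ell^1$, uniformly for $t/N$ bounded away from zero.

Discard the lists with $t<\varepsilon N$. Group the others by color pattern and by short intervals of $t/N$, so that the laws in each group are within $\varepsilon$ of a common law. Replace each group by a Poisson number of samples from its common law, with mean equal to the size of the group. This changes $O(\varepsilon N)$ lists in expectation.

Tuples with a repeated node have total intensity $o(N)$, so the resulting intensity is within $O(\varepsilon N)$ of $(p_e)$ in $\ell^1$. Two Poisson processes can be coupled with expected discrepancy equal to this distance. Let $\varepsilon\to0$. ∎

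We record three consequences.

**Profiles.** By the strong law, $N^{-1}\sum_vF(\xi_v)\to\int F\,d\mu$ for bounded continuous $F$ and for $F=gy^{-K_C}$. So every sequence of $[0,1]$-valued functions has a profile along a subsequence. By uniform integrability, $\kappa(\tau,\cdot)$ is also an allowed test function.

If $1-\zeta$ has profile $\phi$, expanding the products and using dominated convergence gives

$$H_v(\zeta):=\sum_{e\ni v}p_e\Big(1-\prod_{u\in e\setminus v}\zeta(u)\Big)=HP\phi(\xi_v)+o(1).\tag{6}$$

This is uniform for $\xi_v$ in a compact set, where $\kappa$ is bounded and vanishes for small $s$. Repeated entries contribute $o(1)$, since $\max_ug_u(u/N)^{-K_{C_u}}=o(N)$. The function $HP\phi$ is continuous.

**Concentration.** Suppose that a count changes by at most $d$ when one tuple is added. By the Poisson Poincaré inequality [20], its variance given the types is at most $d^2\sum_ep_e=O(N)$. The coupling changes the count by $o(N)$.

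**Indegrees.** On compact sets of types, the Poisson indegree of $v$ has mean $W(\xi_v)+o(1)$, where

$$W=H1=g\,(y^{-K_C}-1),\qquad\int W\,d\mu=d.$$

So for each fixed $k$, whp a positive fraction of the nodes have indegree at least $k$. Nodes with types outside a large compact set receive an arbitrarily small fraction of all links. Hence the largest indegree $d_{\max}$ is $o(N)$ whp.

### A.2 A detailed analysis of cascades

We prove Proposition 3.3. The proof uses countably many statements that hold whp: the coupling, the laws of large numbers for the types, and inequality (10) below. Let $\mathcal E_N$ require a slowly growing number of them, with slowly shrinking tolerances. Then all of them hold along any sequence of outcomes in $\mathcal E_N$.

By shifting the cascade, it suffices to treat $j=0$. Put $n=\lceil1/\sigma\rceil$. Replace $M$ by $\sum_e\omega_e\mathbf 1_e\mathbf 1_e^T$. This changes $o(N)$ rows, so the exceptional set now has at most $3N/n$ nodes. Also $\sum_e\omega_e\le2N$.

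**Step 1: levels.** Let $\Lambda=2d^2n$ and $\Omega=\Lambda n^3$. Once $\lambda_N\ge\Omega^n$, each node has at most one value $a_j(v)$ in $[\Omega^{-n},1)$. So for some $\theta\in\{\Omega^{-1},\dots,\Omega^{-n}\}$, at most $N/n$ nodes have a value in $[\theta,\Omega\theta)$.

Define the *level* $\ell(v)$ as the largest $j$ with $a_j(v)\ge\theta$, or $-1$ if there is none. Some level $k\in\{2,\dots,n+1\}$ has at most $N/n$ nodes. Let $S$ consist of:

- the exceptional nodes;
- the nodes whose row of $M$ sums to more than $\Lambda$;
- the nodes with a value in $[\theta,\Omega\theta)$;
- the nodes of level $k$.

Then $|S|\le6N/n$. For $v\notin S$ and $j\ge0$,

$$\ell(v)\ge j\iff\ell(u)\ge j+1\ \text{ for some }u\text{ with }M_{vu}>0.\tag{7}$$

The implication from right to left holds because $M_{vu}\ge1$. For the other, $a_j(v)\ge\theta$ forces $a_j(v)\ge\Omega\theta\ge\Lambda\theta$, so some such $u$ has $a_{j+1}(u)\ge\theta$.

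**Step 2: a short description.** The *description* of the cascade lists $k$, the set $S$, and $\min(\ell(v),k+1)$ for each $v\in S$. If $1\le\ell(v)\le k$, it also lists $z(v)$, defined as $\min(a_{\ell(v)}(v),n)$ rounded down to a power of $1+n^{-2}$. There are $n^{O(1)}$ possible labels per node, and hence $\exp(O(Nn^{-1}\log n))$ possible descriptions.

Given a description, the following procedure queries each $\omega_e$ exactly once. A tuple is *present* if $\omega_e>0$. To *process* a node is to query all unqueried tuples containing it.

1. Activate the nodes of $S$ with level above $k$. Process active nodes one at a time, activating every node outside $S$ found in a present tuple.
2. For $j=k,\dots,2$, process level $j$. Declare level $j-1$ to consist of the nodes of $S$ so labeled, and the nodes outside $S$ just found in a present tuple for the first time. For the latter, set $z(v)=\sum_{u:\,\ell(u)=j}M_{vu}z(u)$.
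3. Set $\zeta=0$ on processed nodes, $\zeta=e^{-z}$ on level 1, and $\zeta=1$ elsewhere. Query all remaining tuples.

The procedure is defined for every description and every $\omega$. Suppose now that the description is the true one.

Stage 1 activates exactly the nodes of level above $k$. Indeed, by (7), a newly activated node has level at least $k$, and level $k$ lies in $S$. Conversely, from any node of level above $k$, (7) gives a path of increasing levels that ends in $S$. By (7) again, Stage 2 identifies the levels correctly.

For $v\notin S$ of level $j$, the nodes of level at most $j$ contribute at most $\Lambda\theta\le n^{-3}a_j(v)$ to $(Ma_{j+1})(v)$. Downward induction therefore gives, for every node of level $j\in[1,k]$,

$$(1-n^{-2})(1-n^{-3})^{k-j}\min(a_j(v),n)\le z(v)\le a_j(v).$$

Below level 1 we have $a_1<\theta\le n^{-2}$, and above it $a_1\ge\lambda_N\theta$. By convexity, $e^{-(1-\epsilon)t}-e^{-t}\le\epsilon$ for $t\ge0$ and $\epsilon\in[0,1]$. So for large $N$,

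$$\|\zeta-e^{-a_1}\|_\infty\le3n^{-2}.\tag{8}$$

Put $Z_v=\prod_{u\ne v}\zeta(u)^{M_{vu}}$, with $0^0=1$. For $v\notin S$ we have $M_{vv}a_1(v)\le(\Lambda/\lambda_N)a_0(v)$. Hence

$$|Z_v-e^{-a_0(v)}|\le3\Lambda n^{-2}+\Lambda/\lambda_N\lesssim\sigma.\tag{9}$$

**Step 3: a bound for all descriptions.** Condition on the types and fix any description. Give each $v\notin S$ a process $Q_v$ starting at 1. When a tuple $e\ni v$ is queried, multiply $Q_v$ by

$$w^{\omega_e}e^{p_e(1-w)},$$

where $w=0$ in Stages 1 and 2, and $w=\prod_{u\in e\setminus v}\zeta(u)$ in Stage 3. The number $w$ is known before the query and the factor has mean 1, so $Q_v$ is a martingale.

Let $t$ be a continuous, compactly supported function of the type. Put $Y_v=1+t(\xi_v)(Q_v-1)$, stopped just before any query that could make it negative. Each query affects at most $d$ of these nonnegative martingales. By Hölder's inequality, $\prod_vY_v^{1/d}$ is a supermartingale.

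Apply Markov's inequality and a union bound. With probability at least $1-1/N$, the final values satisfy

$$\sum_{v\notin S}\log Y_v\lesssim Nn^{-1}\log n\quad\text{for all descriptions},\tag{10}$$

once $N$ is large. The constant does not depend on $t$. We include (10) in the events $\mathcal E_N$ for every $n$ and for a countable family of functions $t$. We choose the family so that every continuous, compactly supported function is a uniform limit of members supported in one compact set.

For the true description and $v\notin S$, we claim that $Q_v$ ends at $Z_ve^{H_v(\zeta)}$, and that no query can take it outside $[0,e^{H_v(\zeta)}]$. Until $v$ is processed, each tuple $e\ni v$ queried in Stages 1 and 2 contains another node with $\zeta=0$. So $w=\prod_{u\in e\setminus v}\zeta(u)$ for these queries too. This proves the claim if $v$ is never processed. If $v$ is processed, it was first found in a present tuple, so $Q_v$ is already zero, and $Z_v=0$ as well.

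**Step 4: the test function.** Pass to a subsequence on which $1-\zeta$ has a profile $\tilde\phi$, and put $\hat\phi=\mathcal T\tilde\phi$. By (8), $|\hat\phi-\mathcal T\phi_1|\lesssim\sigma^2W$.

Let $f$ be continuous and compactly supported, with $|f|\le\log(1/\sigma)$. Set

$$\beta=e^f-1,\qquad t=-\frac{\beta(1-\hat\phi)}{1+\beta\hat\phi}.$$

By (6), uniformly in $v$ and $Z\in[0,1]$,

$$1+t\,\big(Ze^{H_v(\zeta)}-1\big)=\frac{1+\beta(1-Z)}{1+\beta\hat\phi}+o(1),$$

with all functions evaluated at $\xi_v$. The fraction is at least $\sigma$. So no $Y_v$ is stopped, either for this $t$ or for sufficiently close members of the countable family.

Concavity gives $\log(1+\beta(1-Z))\ge f\cdot(1-Z)$, and $\log(1+\beta\hat\phi)\le\beta\hat\phi$. Approximating $t$ from the family, we obtain from (10)

$$\limsup\frac1N\sum_{v\notin S}\big[f\cdot(1-Z_v)-\beta\hat\phi\big]\lesssim\sigma\log(1/\sigma).$$

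Three changes turn this into (2), and each costs $O(\sigma\log(1/\sigma))$.

- Replace $Z_v$ by $e^{-a_0(v)}$, using (9).
- Add the terms with $v\in S$, each at most $\log(1/\sigma)+1$.
- Pass to the limit and replace $\hat\phi$ by $\mathcal T\phi_1$, using $|\beta|\le1/\sigma$.

Approximation in $L^1(\mu)$ extends (2) to measurable $f$. ∎

### A.3 A detailed analysis of orbits

We prove Proposition 3.4. Put $\mathcal G\pi=P(1-e^{-H\pi})$. This map is increasing, and an orbit gives a sequence $\pi_j=P\phi_j$ with $\pi_j=\mathcal G\pi_{j+1}$. Direct integration gives $H\pi=g\,h_C(y)$, where

$$h_C(y)=\int_y^1K_C\,(s/y)^{K_C}\sum_Dp^{in}_{CD}\big[1-(1-\pi(D,s))^{d-1}\big]\frac{ds}s,\tag{11}$$

and

$$\mathcal G\pi(D,\cdot)=\sum_Cp^{out}_{DC}\,\mathcal A_C[\chi(h_C)].\tag{12}$$

Here $\chi(t)=1-(1+t)^{-d-1}$ and $\mathcal A_C[u](s)=(1-K_C)s^{K_C-1}\int_0^sy^{-K_C}u(y)\,dy$. Equivalently, $\mathcal A_C[u](s)=\mathbb E\,u(sU^{1/(1-K_C)})$ for $U$ uniform on $(0,1)$. Thus $\mathcal A_R[u]\le\mathcal A_B[u]$ for nonincreasing $u$.

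**A common shape.** By (11), $h_B$ is nonincreasing and $h_R\lesssim h_B$. Hence

$$\mathcal G\pi(D,\cdot)\asymp\mathcal A_B[\min(1,h_B)].\tag{13}$$

If $p\in[0,1]$ is the value of the right side at $s=1$, then its value at $s$ lies between $p$ and $ps^{K_B-1}$. So every $\pi$ in the range of $\mathcal G$ satisfies $p\lesssim\pi(D,s)\lesssim ps^{K_B-1}$ for some $p=p(\pi)\in[0,1]$. Substituting in (11), and using $2K_B>1$, we find that for such $\pi$

$$h_B(y)\asymp p\,y^{-K_B}(1-y).\tag{14}$$

**Contraction.** We claim that there is $c'>0$ such that, for $\pi$ in the range of $\mathcal G$, any $\pi'$ and any $L\ge1$,

$$\pi'\le L\pi\quad\Longrightarrow\quad\mathcal G\pi'\le\big(1+(1-c')(L-1)\big)\,\mathcal G\pi.\tag{15}$$

The case $p=0$ is trivial. Concavity in (11) gives $h'_C\le Lh_C$. The function $\chi$ is concave and satisfies $t\chi'(t)\le\chi(t)/(1+t)$, so

$$\chi(Lt)\le L\chi(t)-(L-1)\,\chi(t)\,\frac t{1+t}.$$

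By (12) and (13), it now suffices to show that $\mathcal A_B[\min(1,h_B)^2]\gtrsim\mathcal A_B[\min(1,h_B)]$ at every $s$.

Put $y_*=p^{1/K_B}/2$. By (14), $h_B\gtrsim1$ on $(0,y_*]$, which settles $s\le y_*$. For $s>y_*$, we use $2K_B>1$ again:

$$\int_0^sy^{-K_B}\min(1,h_B)\,dy\lesssim y_*^{1-K_B}+p\,y_*^{1-2K_B}\lesssim y_*^{1-K_B}\lesssim\int_0^sy^{-K_B}\min(1,h_B)^2\,dy.$$

This proves (15).

**Parts 1 and 2.** Suppose that two orbits satisfy $\pi'_j\le L\pi_j$ for one $L$ and infinitely many $j$. Iterating (15) gives $\pi'_j\le\pi_j$, and hence $\phi'_j\le\phi_j$, for all $j$. This proves part 2.

For part 1, we may assume by symmetry that $p(\pi'_j)\le p(\pi_j)$ for infinitely many $j$. For these $j$, (14) and (13) give $\pi'_{j-1}\lesssim\pi_{j-1}$, and the same argument applies.

**Part 3.** Call $\pi$ *ordered* if $\pi(R,\cdot)\le\pi(B,\cdot)$. Since $\rho<1$, we have $p^{in}_{BB}\ge p^{in}_{RB}$ and $p^{out}_{BB}\ge p^{out}_{RB}$. For ordered $\pi$, (11) then gives

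$$h_R\le(K_R/K_B)\,h_B,\tag{16}$$

and (12) shows that $\mathcal G\pi$ is ordered.

The function $\bar\pi_j(D,s)=\max_{D'}\pi_j(D',s)$ is ordered, and $\pi_j\le\bar\pi_j\lesssim\pi_j$ by (13). By (15), $\mathcal G^{j-1}\bar\pi_j\to\pi_1$. So $\pi_1$ is ordered, and its functions $h_C$ satisfy (14) and (16).

Now $\int_C\phi_0=r_Cu_C$, where $u_C=\int_0^1[1-(1+h_C)^{-d}]\,dy$. By (14), $u_B\lesssim p$. On $[1/4,1/2]$ we have $h_B\asymp p\le1$, so (16) gives $u_B-u_R\gtrsim p$. Therefore $u_R\le(1-c'')u_B$ for a constant $c''>0$, which proves part 3. ∎

### A.4 HITS vectors before and after editing

Write $\Gamma(S)$ for the set $S$ together with all nodes co-cited with a node of $S$.

**Lemma A.2.** *Suppose that $|S|/d_{\max}\to\infty$, and add one node that links to every node of $S$. The HITS vector of the new graph is positive exactly on the co-citation components that meet $S$, and $S$ carries a $1-o(1)$ fraction of its sum. It can be scaled so that $a\ge1$ on $\Gamma(S)$ and $\sum_{v\notin\Gamma(S)}a(v)=o(N)$.*

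*Proof.* The new matrix is $M+\mathbf 1_S\mathbf 1_S^T$, with top eigenvalue $\lambda\ge|S|$. The column sums of $M$ are at most $d\,d_{\max}=o(\lambda)$. So, up to scaling,

$$a=\lambda\mathbf 1_S+M\mathbf 1_S+\sum_{i\ge2}\lambda^{1-i}M^i\mathbf 1_S.$$

In $\ell^1$, each term is smaller than the previous one by a uniform factor $o(1)$. Since $\|M\mathbf 1_S\|_1\le d^2N$, all the claims follow. ∎

*Proof of Proposition 3.2.* For part 1, apply Lemma A.1 at time $n=\lfloor N/2\rfloor$. Let $U_0$ be the blue nodes with $y\in[\varepsilon,2\varepsilon]$ and $g\ge1$, so that $|U_0|\asymp\varepsilon n$. The tuples beginning with a given pair from $U_0$ have total intensity $\gtrsim\varepsilon^{-2K_B}/n$. So any split of $U_0$ into two parts of size at least $|U_0|/3$ is crossed by a Poisson number of tuples with mean $\gtrsim\varepsilon^{1-2K_B}|U_0|$.

Fix $\varepsilon$ small. By the Chernoff bound and a union bound over at most $2^{|U_0|}$ splits, whp each is crossed at least $|U_0|$ times. The coupling removes only $o(N)$ tuples. Hence $G_n$ has a co-citation component $U$ with at least $|U_0|/3$ nodes.

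Given the past, a node $t>n$ links to $v$ with probability $\lesssim\deg(v)/N$. It sends its first link to $v$ and its second into $U$ with probability $\gtrsim\deg(v)/N$. By a union bound, whp the final component of $U$ contains every node that has indegree at least $\log^2N$ at time $n$, or is cited by at least $\log^2N$ later nodes. All other components have row sums, and hence eigenvalues, of size $O(\log^2N)$.

For $v=1$, the probability (5) is $t^{K_R-1+o(1)}$. So node 1 has indegree $N^{K_R+o(1)}$ whp. It therefore lies in the component of $U$, and the top eigenvalue is at least $M_{11}\gg\log^2N$. By the Perron–Frobenius theorem, the HITS vector is positive exactly on this component.

For part 2, apply Lemma A.2 to a set $S\ni1$ of red nodes with $d_{\max}\ll|S|\ll N$.

For part 3, the eigenvector equation at $v$ changes only if $v$ is on an edited list of targets, before or after the edits. So $\delta'N$ edits affect at most $(d+1)\delta'N$ equations. If $\delta'$ is small, some node of indegree at least $1/\delta$ is unaffected. Its diagonal entry shows that the new top eigenvalue is at least $1/\delta$. ∎

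### A.5 A detailed analysis of the link budget

Define the *volumes* $V_C(\phi)=\int_CW\phi$ and $V=V_R+V_B$. Then $V(\phi)=d\int P\phi\,d\nu$. Since $gy^{-K_C}\lesssim W$ for $y\le1/2$,

$$P\phi(D,s)\lesssim V(\phi)\,s^{K_R-1}\qquad\text{for }s\le1/2.\tag{17}$$

**Lemma A.3.** *Uniformly in $\phi$, as $V(\phi)\to0$,*

$$\int_C\mathcal T\phi=(d-1)\sum_{C'}q_{C'C}V_{C'}(\phi)+o(V(\phi)).$$

*Moreover, $\int\mathcal T\phi\asymp V(\phi)$ for all $\phi$.*

*Proof.* Put $\pi=P\phi$. We have $\mathcal T\phi\le d(d-1)\int\kappa\pi\,d\nu$, and the integral of the right side over color $C$ is the stated main term. It remains to show that the total loss in this inequality is $o(V)$.

For $s\ge1/2$, splitting the types at $y=1-\varepsilon$ gives $\pi\lesssim V/\varepsilon+\varepsilon$. Together with (17), this shows that $\pi\to0$ uniformly for $s$ bounded away from zero.

Restrict $\iint\kappa\pi\,d\nu\,d\mu$ to $s\ge\varepsilon$, $y\ge\varepsilon^2$ and $g\le1/\varepsilon$. By (17) and the form of $\kappa$, this discards a fraction that tends to zero with $\varepsilon$, uniformly in $\phi$. On the remaining region, $\kappa$ is bounded and $\pi\to0$ uniformly. Both nonlinearities in $\mathcal T$ are therefore asymptotically linear there. This proves the expansion.

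For the last claim, apply the expansion to $t\phi$ with a small constant $t$, and use $V\le d$ and monotonicity. ∎

The sampled ranking orders the nodes by increasing $E_v/a(v)$, where the $E_v$ are independent standard exponentials. Scale $a$ so that $\sum_v(1-e^{-a(v)})=m-1$. Then $\{v:E_v\le a(v)\}$ is an initial segment of the ranking, and its size has mean $m-1$ and variance at most $N$. So the expected number of nodes of any set $J$ among the first $m$ draws is

$$\sum_{v\in J}\big(1-e^{-a(v)}\big)+O(\sqrt N).\tag{18}$$

**Lower bounds in Theorem 4.1.** Put $\sigma=c_0\Phi(x)$. We choose $c_0$ small and then $x$ small, so that in particular $\log(1/\sigma)\le3\log(1/x)$. Implicit constants do not depend on $c_0$, and $o(1)$ refers to $x\to0$.

Suppose that, for infinitely many $N$, some outcome in $\mathcal E_N$ has $\mathsf B_N(x)\le\sigma N/(d+1)$. Insertions cannot lower the top eigenvalue, which is at least $d_{\max}$, and we may assume $d_{\max}\to\infty$ on $\mathcal E_N$. The edited HITS vectors thus give $(\sigma,\lambda_N)$-cascades with $\lambda_N\to\infty$. By (18), their profiles satisfy

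$$\int\phi_0=x,\qquad\int_R\phi_0\ge rx.$$

Let $\eta\asymp\sigma\log(1/\sigma)$ be the bound in (2). Taking $f=\pm\varepsilon\mathbf 1_J$ with $\varepsilon\le1/2$ gives, for every set $J$ of types,

$$\Big|\int_J\phi_j-\int_J\mathcal T\phi_{j+1}\Big|\le\varepsilon\int_J\mathcal T\phi_{j+1}+\frac\eta\varepsilon.\tag{19}$$

In both regimes $\eta\lesssim c_0x$. Use (19) with $j=0$ and $\varepsilon=\sqrt{c_0}$, followed by Lemma A.3. This gives $V(\phi_1)\asymp x$ and

$$r\le q_{BR}+(q_{RR}-q_{BR})\frac{V_R(\phi_1)}{V(\phi_1)}+O(\sqrt{c_0})+o(1).\tag{20}$$

By (4), $q_{BR}\le q_{RR}$. So if $q_{RR}<r$, (20) is already a contradiction.

Now let $q_{RR}>r$. We show in three steps that $V_R(\phi_1)$ is a small fraction of $x$. Put $w=x^{K_R}$, $\pi=P\phi_2$, $V_2=V(\phi_2)$ and $b=K_R(2K_B-1)/3>0$. Since $1/(1-K_R)>1+K_R$, we have $\eta\le xw$.

*First, $V_2$ is much smaller than $x$.* Let $J$ be the blue types with $y\in[w,2w]$ and $g\ge1$. On $J$ we have $W\gtrsim w^{-K_B}$, so $\int_J\phi_1\lesssim xw^{K_B}$. By (17), $\int_{s\ge2w}\pi\,d\nu\gtrsim V_2$, so (11) gives $H\pi\gtrsim V_2w^{-K_B}$ on $J$. Then (19), with $j=1$ and $\varepsilon=1/2$, yields

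$$w\min(1,V_2w^{-K_B})\lesssim\int_J\mathcal T\phi_2\lesssim xw^{K_B}.$$

As $xw^{K_B-1}\to0$, we conclude that $V_2\lesssim xw^{2K_B-1}=x^{1+3b}$.

*Second, $\mathcal T\phi_2$ has little red volume.* By (11) and $2K_R<1$,

$$V_R(\mathcal T\phi_2)\lesssim\int\pi\,s^{K_R-1}\int_0^sy^{-2K_R}\,dy\,d\nu\lesssim\int s^{-K_R}\pi\,d\nu\lesssim V_2\log(2+1/V_2)\lesssim x^{1+2b}.$$

For the third inequality, use $\pi\le1$ for $s\le V_2^{1/(1-K_R)}$, the bound (17) from there to $1/2$, and $\int\pi\,d\nu\le V_2$ beyond.

*Third, the edits add little red volume.* Let $J'=\{\phi_1>x^{-b}\mathcal T\phi_2\}$. Taking $f=b\log(1/x)\mathbf 1_{J'}$ in (2) gives

$$\big(b\log(1/x)-1\big)\int_{J'}\phi_1\le\eta,$$

so $\int_{J'}\phi_1\lesssim\sigma$. The red types with $W>t$ have measure $\lesssim t^{-1/K_R}$. Therefore

$$V_R(\phi_1\mathbf 1_{J'})\lesssim\int_0^\infty\min(\sigma,t^{-1/K_R})\,dt\lesssim\sigma^{1-K_R}=c_0^{1-K_R}x.$$

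Altogether, $V_R(\phi_1)\lesssim x^{1+b}+c_0^{1-K_R}x$. Since $q_{BR}<r$ by (4), this contradicts (20) for small $c_0$ and $x$.

**Upper bound for strong homophily.** Let $S$ be the red nodes among the first $\sigma N$, and let $\phi$ be the profile of $\mathbf 1_S$. Then $V(\phi)=V_R(\phi)\asymp\sigma^{1-K_R}$, which is much larger than $\int\phi=r\sigma$. Fix $0<\varepsilon<(q_{RR}-r)/4$, and choose $\sigma$ so that $(d-1)V(\phi)=(1+2\varepsilon)x$. Then $|S|\asymp x^{1/(1-K_R)}N$.

By (6) and concentration, $\Gamma(S)$ has $N\int_C\max(\phi,\mathcal T\phi)+o(N)$ nodes of color $C$. By Lemma A.3, for small $x$ it has between $(1+\varepsilon)xN$ and $(1+3\varepsilon)xN$ nodes, of which at least $q_{RR}xN$ are red.

Apply Lemma A.2. All but $o(N)$ of the $m$ highest scores lie in $\Gamma(S)$. The same holds in expectation for the first $m$ draws. Indeed, the factor $z$ by which $a$ is scaled in (18) satisfies $(1+\varepsilon)(1-e^{-z})\le1$, so it is bounded. In both rankings, the top $m$ therefore contain at least $(q_{RR}-3\varepsilon)xN-o(N)>rm$ red nodes.

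**Upper bound for weak homophily.** Call a co-citation component a *red $k$-star* if all its nodes are red and it consists of $k$ tuples that share one center and are otherwise disjoint.

Fix $k\ge3$. Among the red nodes with $y\in[1/4,1/2]$, consider those with $g\in[k,k+1]$ as possible centers, and those with $g\in[1,2]$ as possible leaves. Possible centers have density $\gtrsim e^{-k}$. The tuples containing a given one have total intensity $O(k)$, and those whose other entries are possible leaves have intensity at least $c'k$. The tuples containing a given possible leaf have intensity $O(1)$.

A possible center is therefore the center of a red $k$-star with probability at least $e^{-O(k)}(c'k)^k/k!-o(1)$. By concentration, $G_N$ whp has at least $e^{-c_3k}N$ red $k$-stars, for a constant $c_3>0$.

Take $k=\lfloor\log(1/x)/c_3\rfloor$, so that there are at least $xN$ such stars. Let $S$ be the centers of $\lceil2xN/k\rceil$ of them. By Lemma A.2, the new HITS vector is positive on at least $2xN$ nodes, all of them red. Both rankings then reach parity at rank $m$, after $O(xN/\log(1/x))$ insertions. This completes the proof of Theorem 4.1. ∎
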